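# THE LIMITING BEHAVIOUR OF THE FACTORS IN A VARIABLE METRIC METHOD FOR LINEARLY CONSTRAINED MINIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ritter's method minimizes a uniformly convex function subject to linear inequalities whose active gradients are linearly independent. It updates a matrix $C_j$, some of whose columns form a factor of the BFGS matrix $H_j$. We ask whether $C_j$ converges.

Let $\omega$ be a concave modulus of continuity for the Hessian matrix. It is shown that $C_j$ converges for all problems with this modulus if and only if $\sum_k\omega(1/k!)<\infty$. In that case $\sum_j\|C_{j+1}-C_j\|$ is finite. The corresponding necessary and sufficient condition for $H_j$ is $\sum_k\omega(1/k!)^2<\infty$. Between the two conditions the cluster points of $C_j$ differ only by rotations of the subspace on which the limit of $H_j$ is exact, and every compact connected set of rotations occurs.

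AMS Subject Classification: 90C30, 90C53

Key Words: linearly constrained minimization, variable metric method, product form, convergence of matrices

## 1. Introduction

Brodlie, Gourlay and Greenstadt [2] showed that the Broyden-Fletcher-Goldfarb-Shanno (BFGS) update can be carried out as a rank one correction of a factor. Ritter [11] used such a factor in a method for linearly constrained problems. His method stores a matrix $C_j$, and the approximation to the inverse Hessian matrix is $H_j=Z_jZ_j'$, where $Z_j$ consists of certain columns of $C_j$. He proved that the iterates converge superlinearly if the objective function is uniformly convex and has a Lipschitz continuous Hessian matrix.

For unconstrained problems with a Lipschitz continuous Hessian matrix, Ge and Powell [5] proved that the matrices $H_j$ converge if unit steps are used and the iterates tend to a minimizer with positive definite Hessian matrix. Stoer [12] extended this to a class of updates, and Boggs and Tolle [1] studied updates along more general sequences of steps.

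These results do not tell us whether the matrices stored by the method converge. Indeed, $H_j$ determines $Z_j$ only up to an orthogonal transformation, which depends on the whole history of the iteration. The usual analysis [3] shows that the corrections are square summable, and this does not prevent small rotations from accumulating.

In this paper the question is answered under Ritter's assumptions, with the Lipschitz condition replaced by an arbitrary concave modulus of continuity $\omega$. Put $\omega_k=\omega(1/k!)$.

i) If $\sum\omega_k<\infty$, the sequence $\{C_j\}$ has finite length and converges. The changes of $H_j$ and the quotients of consecutive errors are summable as well (Theorem 1). To our knowledge this is new even for unconstrained problems with a Lipschitz continuous Hessian matrix.

ii) If $\sum\omega_k^2<\infty$, then $H_j$ converges, and the columns of $Z_j$ can keep moving only by rotation in a specific subspace (Theorem 2).

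iii) If $\sum\omega_k=\infty$, any compact connected set of rotations can occur (Theorem 3). In particular, $H_j$ can converge to the true inverse Hessian matrix while every rotation matrix is a cluster point of $C_j$.

iv) If $\sum\omega_k^2=\infty$, even $H_j$ can diverge (Theorem 4).

The main step is Lemma 5, which combines a trace norm estimate with the relation between two consecutive search directions. The preliminary Lemma 3 uses the function of Byrd and Nocedal [3] in the manner of Griewank [6] and Jin, Jiang and Mokhtari [7]. In the examples we prescribe a run and then fit a function to it. This is a familiar device; see [8] for a recent example concerning the order of convergence of the BFGS method.

## 2. General description of the algorithm

The problem is to minimize $F(x)$ on the set
$$R=\{x\in E^n\mid a_i'x\le (b)_i,\ i=1,\dots,m\}.$$
We assume that $R$ has an extreme point and that the gradients of the active constraints are linearly independent at each point of $R$. The function $F$ is twice continuously differentiable with Hessian matrix $G(x)$, and $g_j=\nabla F(x_j)$.

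Throughout, $\omega$ is a continuous, concave, nondecreasing function on $[0,\infty)$ which vanishes only at $0$. Thus $\omega(\lambda t)\le\lambda\omega(t)$ for $\lambda\ge1$. We set
$$\omega_k=\omega(1/k!),\qquad \Omega_N=\omega_1+\dots+\omega_N .$$

**Assumption 1:** For some positive $\mu,\eta,L$ and all $x,y\in E^n$,
$$\mu\|x\|^2\le x'G(y)x\le\eta\|x\|^2,\tag{2.1}$$
$$\|G(x)-G(y)\|\le L\,\omega(\|x-y\|).\tag{2.2}$$

The optimal solution is denoted by $z$. The case treated in [11] is $\omega(t)=t$.

Let $J_j$ be the set of constraints active at $x_j$, and let $T_j=\{x\mid a_i'x=0,\ i\in J_j\}$. For each $k\in J_j$ the nonsingular matrix $C_j$ has one column $c$ which is orthogonal to $T_j$ and satisfies $a_k'c=1$ and $a_i'c=0$ for the other $i\in J_j$. The remaining columns are called free. They are a basis of $T_j$ and form the matrix $Z_j$. We put $H_j=Z_jZ_j'$.

The algorithm starts at an extreme point $x_0$, where these conditions determine $C_0$. Its parameters satisfy $\gamma_0>0$, $0<\gamma<1$, $0<\delta_1<\delta_2<1$ and $\delta_1<1/2$.

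**Step 1: Search direction.** Write $g_j=\sum_{i\in J_j}\lambda_ia_i+\hat g_j$ with $\hat g_j\in T_j$. Stop if $\hat g_j=0$ and no $\lambda_i$ is positive. If $J_j\neq\emptyset$ and the largest multiplier $\lambda_k$ satisfies
$$\|\hat g_j\|\le\gamma_j\lambda_k ,\tag{2.3}$$
constraint $k$ is dropped: $s_j$ is the column belonging to $k$, and $\gamma_{j+1}=\gamma\gamma_j$. Otherwise $s_j=H_jg_j$ and $\gamma_{j+1}=\gamma_j$.

**Step 2: Step size.** Choose $\hat\sigma_j>0$ with
$$F(x_j-\hat\sigma_js_j)\le F(x_j)-\delta_1\hat\sigma_jg_j's_j,\qquad \nabla F(x_j-\hat\sigma_js_j)'s_j\le\delta_2g_j's_j ,\tag{2.4}$$
taking $\hat\sigma_j=1$ whenever this is admissible. Let $\sigma_j$ be the minimum of $\hat\sigma_j$ and the largest feasible step size, and set $x_{j+1}=x_j-\sigma_js_j$.

**Step 3: Update.**

*Case 1:* The active set is unchanged. Only the free columns are modified, by
$$Z_{j+1}=Z_j+\frac{s_j\,\big(g_{j+1}-(1-\alpha_j)g_j\big)'Z_j}{s_j'(g_j-g_{j+1})},\qquad \alpha_j=\sqrt{\sigma_j\Big(1-\frac{g_{j+1}'s_j}{g_j's_j}\Big)} .\tag{2.5}$$

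*Case 2:* A constraint is dropped and none is added. Its column becomes free, and the other columns are orthogonalized against it.

*Cases 3 and 4:* A constraint is added. We need to know only that $C_{j+1}$ again has the properties listed above.

With
$$p_j=\frac{s_j}{\|s_j\|},\qquad d_j=\frac{g_j-g_{j+1}}{\|\sigma_js_j\|},$$
formula (2.5) gives the BFGS update
$$H_{j+1}=\Big(I-\frac{p_jd_j'}{d_j'p_j}\Big)H_j\Big(I-\frac{d_jp_j'}{d_j'p_j}\Big)+\frac{p_jp_j'}{d_j'p_j}.\tag{2.6}$$

We consider only runs which do not terminate. The first lemma is Lemma 2 of [11]. We repeat the argument briefly to show that it needs only (2.1).

**Lemma 1:** There is $j_0$ such that Case 1 applies for all $j\ge j_0$.

**Proof:** It suffices to show that there are finitely many drops. Suppose not, so that $\gamma_j\to0$. Let $J$ have maximal cardinality among the active sets occurring at infinitely many drops. Consider a subsequence on which $J_j=J$ and the same constraint $k$, with column $c$, is dropped.

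The iterates are bounded, so (2.3) gives $\hat g_j\to0$ on the subsequence. Hence $x_j$ tends to the minimizer $\tilde x$ of $F$ on the affine set defined by $J$, and $\mu\|x_j-\tilde x\|\le\|\hat g_j\|$. Let $\nabla F(\tilde x)=\sum_{i\in J}\tilde\lambda_ia_i$. If $\tilde\lambda_k=0$, then
$$0<c'g_j\le\eta\|c\|\,\|x_j-\tilde x\|\le(\eta/\mu)\|c\|\gamma_j\,c'g_j ,$$
which is impossible for large $j$. Thus $\tilde\lambda_k>0$.

Since $F(x_j)-F(x_{j+1})\to0$, it follows that $\sigma_j\to0$ on the subsequence, whereas (2.4) keeps $\hat\sigma_j$ away from zero. On a further subsequence the step is therefore stopped by a fixed constraint $l\notin J$, which is active at $\tilde x$. By maximality, the next drop eventually has the active set $J^*=(J\setminus\{k\})\cup\{l\}$. The points of these drops converge to the minimizer $x^*$ on the affine set defined by $J^*$.

This set contains $\tilde x$, and $F(x^*)=F(\tilde x)$ because $F(x_j)$ is monotone. So $x^*=\tilde x$, and $\nabla F(\tilde x)$ is a combination of the $a_i$, $i\in J^*$. Linear independence gives $\tilde\lambda_k=0$, a contradiction. ∎

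For unit steps the update can be expressed by two consecutive search directions.

**Lemma 2:** Let $H$ and $H_+$ be symmetric and positive definite, $s=Hg\ne0$ and $s_+=H_+g_+$. Then $H_+$ is the BFGS update of $H$ for the step $s$ and the gradient difference $y=g-g_+$ if and only if
$$H_+-H=\frac{ss_+'+s_+s'}{g's}-\frac{g's_+}{(g's)^2}\,ss' .\tag{2.7}$$

**Proof:** A symmetric matrix whose quadratic form vanishes on the orthogonal complement of $s$ has the form $sv'+vs'$. It is determined by its product with any one vector not orthogonal to $s$. Hence (2.7) says that the form of $H_+-H$ vanishes on this complement and that $(H_+-H)g=s_+$. The last equation is equivalent to $H_+y=s$, which implies $y's>0$. By (2.6) and the same uniqueness, these two properties characterize the BFGS update. ∎

## 3. Convergence of the matrices

In this section we assume that Assumption 1 holds and that
$$\sum_k\omega_k^2<\infty .\tag{3.1}$$
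The letter $K$ denotes positive constants which may depend on the problem and the run, but not on $j$ or $N$.

For $j\ge j_0$ the subspace $T=T_j$ is fixed, and the algorithm is the BFGS method on $x_{j_0}+T$. Under (2.1) and (2.4), this method converges to the minimizer on that affine set for any positive definite initial matrix, and the error in the function value is bounded by a decreasing geometric sequence [10], [3, Theorem 3.1]. Since $\gamma_j$ is now constant and (2.3) fails, the limit has no positive multiplier. It is therefore $z$.

Let the columns of $S$ be a basis of $T$ with $S'G(z)S=I$. Substitute $z+Sx$ for $x$ and $SZ_j$ for $Z_j$. This preserves (2.4), (2.5) and, with other constants, Assumption 1. In the proofs we may thus suppose that there are no constraints, that $Z_j$ is square, and that
$$z=0,\qquad F(0)=0,\qquad G(0)=I .$$
Set $\varepsilon_j=\omega\big(\sqrt{F(x_j)}\big)$. By (2.1) and (2.2),
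$$\|d_j-p_j\|\le K\varepsilon_j,\qquad \|g_j-x_j\|\le K\varepsilon_j\|x_j\| .\tag{3.2}$$
Finally, let
$$D_j=H_j-I,\qquad \rho_j=\|D_jp_j\|+\varepsilon_j .$$

**Lemma 3:** The sequences $\{H_j\}$ and $\{H_j^{-1}\}$ are bounded, and $\sum\rho_j^2<\infty$. For $j$ sufficiently large,
$$\sigma_j=1,\qquad \|x_{j+1}\|\le K\rho_j\|x_j\|,\qquad \varepsilon_j\le\omega_{\lfloor j/20\rfloor}.$$

**Proof:** Let $B_j=H_j^{-1}$ and $\xi_j=\|(B_j-I)p_j\|$. The function $\psi(B)=\operatorname{tr}B-\ln\det B$ is positive on positive definite matrices. For $v'p_j>0$ put
$$\phi_j(v)=\frac{\|v-(v'p_j)p_j\|^2}{v'p_j}+v'p_j-1-\ln v'p_j .$$
The update (2.6) is equivalent to
$$B_{j+1}=B_j-\frac{B_jp_jp_j'B_j}{p_j'B_jp_j}+\frac{d_jd_j'}{d_j'p_j},$$
and $\det B_{j+1}=\det B_j\cdot d_j'p_j/p_j'B_jp_j$. Therefore
$$\psi(B_{j+1})=\psi(B_j)-\phi_j(B_jp_j)+\phi_j(d_j).$$
We have $\phi_j(v)\ge\min\{1,\|v-p_j\|^2\}/K$. Moreover $\phi_j(d_j)\le K\varepsilon_j^2$, by (3.2) and $\mu\le d_j'p_j\le\eta$. Hence
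$$\psi(B_{N+1})+\sum_{j=j_0}^N\min\{1,\xi_j^2\}\le K\Big(1+\sum_{j=j_0}^N\varepsilon_j^2\Big).\tag{3.3}$$

Suppose that $\xi_j+\varepsilon_j$ is small. From $\|g_j-s_j\|=\xi_j\|s_j\|$ and (3.2) we obtain
$$\|x_j-s_j\|\le K(\xi_j+\varepsilon_j)\|x_j\|.$$
After division by $\|x_j\|^2$, the numbers $F(x_j)-F(x_j-s_j)$, $g_j's_j$ and $\nabla F(x_j-s_j)'s_j$ are then close to $1/2$, $1$ and $0$, respectively. Thus, whenever $\xi_j+\varepsilon_j$ is below a fixed positive number,
$$\sigma_j=1,\qquad F(x_{j+1})\le K(\xi_j+\varepsilon_j)^2F(x_j).\tag{3.4}$$

By (3.1) and monotonicity, $\omega_k\le Kk^{-1/2}$. The geometric bound for $F(x_j)$ gives $\sqrt{F(x_j)}\le1/\lfloor\sqrt j\rfloor!$ for large $j$, and so $\varepsilon_j\le Kj^{-1/4}$. The right side of (3.3) is then at most $KN^{1/2}$.

For large $N$, it follows that at least $N/4$ indices in $[N/2,N)$ satisfy $\xi_j+\varepsilon_j\le KN^{-1/4}$. We apply (3.4) at these indices and use $F(x_{j+1})\le F(x_j)$ at the others. For large $N$ this yields
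$$\sqrt{F(x_N)}\le K\,(KN^{-1/2})^{N/8}\le N^{-N/20}\le 1/\lfloor N/20\rfloor!\,.$$
This proves the bound for $\varepsilon_j$, and $\sum\varepsilon_j^2<\infty$ by (3.1).

Now (3.3) shows that $B_j$ and $H_j$ are bounded and that $\sum\xi_j^2<\infty$. Because $D_jp_j=-H_j(B_j-I)p_j$, the quotient of $\rho_j$ and $\xi_j+\varepsilon_j$ is bounded above and away from zero. The remaining assertions follow from (3.4). ∎

**Lemma 4:** Let $\Delta_j=H_{j+1}-H_j$ and $P_j=I-p_jp_j'$. There is $j_1$ such that, for $j\ge j_1$,

i) $P_jD_{j+1}P_j=P_jD_jP_j$ and $\|D_{j+1}p_j\|\le K\varepsilon_j$;

ii) $\|\Delta_j\|\le K\rho_j$ and $\|D_j\Delta_j\|\le K\rho_j(\rho_j+\rho_{j+1})$;

iii) $\|Z_{j+1}-Z_j\|\le K\rho_j$ and $\|D_j(Z_{j+1}-Z_j)\|\le K\rho_j^2$.

**Proof:** Part i) follows from (2.6), (3.2) and $D_{j+1}p_j=H_{j+1}(p_j-d_j)$.

By Lemma 3, for large $j$ we have $\sigma_j=1$ and
$$\|g_{j+1}\|+\|s_{j+1}\|\le K\rho_j\|s_j\|,\qquad \|g_j\|\le K\|s_j\|,\qquad g_j's_j\ge\|s_j\|^2/K .$$
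By (2.7), $\Delta_j$ is therefore a linear combination of $p_jp_j'$, $p_jp_{j+1}'$ and $p_{j+1}p_j'$, with coefficients of modulus at most $K\rho_j$. Since $\|D_jp_j\|\le\rho_j$ and $\|D_jp_{j+1}\|\le\rho_{j+1}+\|\Delta_j\|$, we obtain ii).

Finally $|1-\alpha_j|\le K\rho_j$. Thus (2.5) has the form $Z_{j+1}-Z_j=p_jw_j'$ with $\|w_j\|\le K\rho_j$, which gives iii). ∎

The next lemma passes from squares to first powers.

**Lemma 5:** For all $N\ge j_1$,
$$\sum_{j=j_1}^N\rho_j\le K\Big(1+\sum_{j=j_1}^N\varepsilon_j\Big).$$

**Proof:** Let $|D_j|=(D_j^2)^{1/2}$ and $\pi_j=p_j'|D_j|p_j$. We denote the trace norm by $\|\cdot\|_*$. Splitting $D_j$ into its positive and negative parts, we find
$$\|P_jD_jP_j\|_*\le\operatorname{tr}(P_j|D_j|P_j)=\|D_j\|_*-\pi_j .$$
By Lemma 4 i),
$$D_{j+1}-P_jD_jP_j=p_jp_j'D_{j+1}+P_jD_{j+1}p_jp_j' ,$$
and this matrix has trace norm at most $K\varepsilon_j$. Hence $\|D_{j+1}\|_*\le\|D_j\|_*-\pi_j+K\varepsilon_j$, and
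$$\sum_{j=j_1}^N\pi_j\le\|D_{j_1}\|_*+K\sum_{j=j_1}^N\varepsilon_j .\tag{3.5}$$

It remains to compare $\rho_j$ with $\pi_j$. Set $v=\Delta_jp_j$, so that $D_jp_j=D_{j+1}p_j-v$. Lemma 4 ii) gives
$$v'|D_j|v\le\|v\|\,\|D_jv\|\le K\rho_j^2(\rho_j+\rho_{j+1}).$$
The Cauchy-Schwarz inequality in an eigenbasis of $D_j$ gives $|p_j'D_jv|^2\le\pi_j\,v'|D_j|v$. Therefore
$$\|D_jp_j\|^2=(D_jp_j)'D_{j+1}p_j-p_j'D_jv\le K\rho_j\varepsilon_j+K\rho_j\sqrt{\pi_j(\rho_j+\rho_{j+1})} .$$
Since $\rho_j^2\le2\|D_jp_j\|^2+2\rho_j\varepsilon_j$, division by $\rho_j$ leads to
$$\rho_j\le K\varepsilon_j+K\sqrt{\pi_j(\rho_j+\rho_{j+1})}\le K(\varepsilon_j+\pi_j)+\tfrac14(\rho_j+\rho_{j+1}).$$
Summing, we obtain
$$\tfrac12\sum_{j=j_1}^N\rho_j\le K\sum_{j=j_1}^N(\varepsilon_j+\pi_j)+\tfrac14\rho_{N+1}.$$
The lemma follows from (3.5) and the boundedness of $\rho_j$. ∎

The two theorems of this section are stated in the original variables.

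**Theorem 1:** Let Assumption 1 and (3.1) be satisfied. Then, for all $N$,
$$\sum_{j=0}^N\Big(\|C_{j+1}-C_j\|+\|H_{j+1}-H_j\|+\frac{\|x_{j+1}-z\|}{\|x_j-z\|}\Big)\le K(1+\Omega_N).\tag{3.6}$$
In particular, if Assumption 1 holds and $\sum\omega_k<\infty$, the series in (3.6) converges and $C_j$ tends to a nonsingular matrix.

**Proof:** For $j\ge j_0$ only the free columns change. By Lemmas 3 and 4, the $j$th term is at most $K\rho_j$ for large $j$. Lemma 5 and $\varepsilon_j\le\omega_{\lfloor j/20\rfloor}$ give (3.6).

If $\sum\omega_k<\infty$, then (3.1) holds and $\{C_j\}$ is a Cauchy sequence. By Lemma 3 the limits of the free columns are a basis of $T$. The other columns are a fixed basis of its orthogonal complement. ∎

**Theorem 2:** Let Assumption 1 and (3.1) be satisfied. Then $H_j$ converges to a matrix $H$. Give $T$ the inner product $v'G(z)w$, and let
$$V=\{v\in T\mid HG(z)v=v\}.$$
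If $Z$ is one cluster point of $\{Z_j\}$, the set of all cluster points is $\{QZ\mid Q\in\Gamma\}$. Here $\Gamma$ is a compact connected set of rotations of $T$, each of which fixes every vector orthogonal to $V$. In particular, $C_j$ converges if $\dim V\le1$.

**Proof:** We use the normalized variables. By Lemmas 3 and 4, each of the following differences has a norm which is summable over $j$:
$$\begin{aligned}
D_{j+1}^2-D_j^2&=D_j\Delta_j+\Delta_jD_j+\Delta_j^2,\\
D_{j+1}^3-D_j^3&=(D_{j+1}^2-D_j^2)D_{j+1}+D_j^2\Delta_j,\\
D_{j+1}^2Z_{j+1}-D_j^2Z_j&=(D_{j+1}^2-D_j^2)Z_{j+1}+D_j^2(Z_{j+1}-Z_j).
\end{aligned}$$
So $D_j^3$ and $D_j^2Z_j$ converge. The cube root is continuous on symmetric matrices, and therefore $D_j$ converges to a matrix $D=H-I$. Its null space is $V$.

Let $Z$ and $QZ$ be cluster points. Then $D^2Q=D^2$ and $QHQ'=H$. With respect to $V$ and its orthogonal complement, the first equation gives the block forms
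$$Q=\begin{pmatrix}Q_1&Q_2\\0&I\end{pmatrix},\qquad H=\begin{pmatrix}I&0\\0&\tilde H\end{pmatrix},$$
where $\tilde H$ is positive definite. The second equation then gives $Q_2=0$ and $Q_1Q_1'=I$.

The sequence $\{Z_j\}$ is bounded and its increments tend to zero, so its cluster points form a compact connected set. Since $\Gamma$ contains the identity, $\det Q_1=1$ on $\Gamma$. ∎

## 4. Divergence of the matrices

We now show that these results are sharp for every $\omega$. The parameters $\gamma_0,\gamma,\delta_1,\delta_2$ are arbitrary but fixed, and $e_1,\dots,e_n$ are the unit vectors. Constants implied by $O(\cdot)$ depend at most on $n$.

The first lemma turns a sequence of BFGS updates into a run of the algorithm, including its start at an extreme point.

**Lemma 6:** There is $\kappa>0$, depending only on $n$ and the parameters, with the following property. For $j\ge n$ let $H_j$ be positive definite and $s_j=H_jg_j\neq0$. Let $H_{j+1}$ be the BFGS update of $H_j$ for $s_j$ and $g_j-g_{j+1}$. Suppose that

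i) $H_n$ is diagonal with diagonal entries in $[1,4]$, and $\|H_j^{-1}\|\le2$;

ii) $\|s_n\|\le\kappa$ and $\|s_{j+1}\|\le\kappa\|s_j\|$;

iii) $\|(H_{j+1}-I)s_j\|\le\zeta_j\|s_j\|$, where $\kappa\ge\zeta_n\ge\zeta_{n+1}\ge\cdots$ and the quotients $\zeta_j/\omega(\|s_j\|)$ are bounded.

Then there is a problem with $n$ constraints which satisfies Assumption 1 and has $z=0$ and $G(0)=I$. For this problem the algorithm takes $\sigma_j=1$ for all $j$ and has $C_n=H_n^{1/2}$. For $j\ge n$ it has no active constraints and generates the given $g_j,s_j,H_j$, with $x_j=\sum_{i\ge j}s_i$.

**Proof:** Define $x_j$, $j\ge n$, as stated. Then $\|x_j-s_j\|\le2\kappa\|s_j\|$. Since $g_j\to0$ and $g_i-g_{i+1}=H_{i+1}^{-1}s_i$,
$$\|g_j-x_j\|\le\sum_{i\ge j}\|(H_{i+1}^{-1}-I)s_i\|\le4\zeta_j\|s_j\| .$$
Choose a smooth function $\chi$ with $\chi(0)=1$ and support in the ball of radius $1/4$. Set
$$f_j(x)=\chi\Big(\frac{x-x_j}{\|s_j\|}\Big)(g_j-x_j)'(x-x_j),\qquad F(x)=\tfrac12\|x\|^2+\sum_{j\ge n}f_j(x).$$

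For small $\kappa$ the supports lie in the disjoint shells $\|s_j\|/2\le\|x\|\le3\|s_j\|/2$. The second derivatives of $f_j$ are $O(\zeta_j)$, and its third derivatives are $O(\zeta_j/\|s_j\|)$. As $\zeta_j\to0$, the series converges uniformly together with its first two derivatives. Thus (2.1) holds for small $\kappa$, and $\nabla F(0)=0$, $G(0)=I$. By iii) and concavity,
$$\|\nabla^2f_j(x)-\nabla^2f_j(y)\|\le K\omega(\|s_j\|)\min\Big\{1,\frac{\|x-y\|}{\|s_j\|}\Big\}\le K\omega(\|x-y\|).$$
At most two terms contribute to $G(x)-G(y)$, so (2.2) holds.

For $j\ge n$ we have $F(x_j)=\frac12\|x_j\|^2$ and $\nabla F(x_j)=g_j$. Consequently
$$\frac{F(x_j)-F(x_{j+1})}{\|s_j\|^2}=\tfrac12+O(\kappa),\qquad\frac{g_j's_j}{\|s_j\|^2}=1+O(\kappa),\qquad\frac{g_{j+1}'s_j}{\|s_j\|^2}=O(\kappa).\tag{4.1}$$
For small $\kappa$ the unit step therefore satisfies (2.4).

Let $c_1,\dots,c_n$ be the columns of $H_n^{1/2}$. Put
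$$x_0=x_n+\sum_ic_i,\qquad a_i=c_i/\|c_i\|^2,\qquad (b)_i=a_i'x_0 .$$
Then $x_0$ is an extreme point, $C_0=H_n^{1/2}$, and all $x_j$, $j\ge n$, are interior points.

Suppose that $j<n$, $x_j=x_n+\sum_{i\in J_j}c_i$ and $C_j=C_0$, with $|J_j|=n-j$. Then $g_j=x_j$ and $\|\hat g_j\|\le2\kappa$, and all multipliers are at least $1-4\kappa$. So (2.3) holds for small $\kappa$, and $s_j=c_k$ for some $k\in J_j$. No constraint restricts this direction, and (4.1) holds for the unit step. The update in Case 2 changes nothing, because the columns are orthogonal. After $n$ such steps the algorithm is at $x_n$, with $C_n=C_0$ and no active constraints. ∎

**Lemma 7:** Let $r\in\{1,2\}$ and $\sum\omega_k^r=\infty$. There is a nonincreasing sequence of positive numbers $\theta_l\to0$, with $\theta_1$ as small as we please, such that
$$\theta_l\le\omega\big((\theta_1\cdots\theta_l)^{13}\big),\qquad 52\sum_{l=1}^N\theta_l^r\ge\sum_{k=1}^{52N}\omega_k^r-K .\tag{4.2}$$

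**Proof:** The terms $\omega_k^r$ with $\omega_k<k^{-2}$ have a finite sum. Fix a large $k_0$. Among the integers $k>k_0$ with $\omega_k\ge k^{-2}$, take every 52nd one, and call these $k_1<k_2<\cdots$. Set $\theta_l=\omega_{k_l}$. The second inequality follows from the monotonicity of $\omega_k$. Furthermore,
$$k_l!/k_{l-1}!\ge(k_l-52)^{52}\ge k_l^{26}\ge\theta_l^{-13}.$$
Thus $(\theta_1\cdots\theta_l)^{13}\ge1/k_l!$, which gives the first inequality. ∎

Let $SO(\nu)$ be the group of rotation matrices of order $\nu\ge2$, and let
$$\mathcal X=\{e_1v'-ve_1'\mid v=\pm e_2,\dots,\pm e_\nu\}.$$

**Lemma 8:** Let $\theta_l>0$ be nonincreasing with $\theta_l\to0$ and $\sum\theta_l=\infty$. Let $\Gamma\subset SO(\nu)$ be nonempty, compact and connected. Then there are $X_l\in\mathcal X$ such that $\Gamma$ is the set of cluster points of
$$W_l=\exp(2\theta_1X_1)\cdots\exp(2\theta_lX_l).$$

**Proof:** The elements of $\mathcal X$ and their commutators span the skew-symmetric matrices. By Chow's theorem [4], every $Q\in SO(\nu)$ is therefore a finite product of matrices $\exp(t_iY_i)$ with $Y_i\in\mathcal X$, and $\sum|t_i|$ can be made to tend to zero as $Q\to I$.

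Beginning at any index $l$, we can approximate one factor $\exp(tY)$ as follows. Use $Y$ when the accumulated angle is at most $t$, and $-Y$ otherwise. The accumulated angle tends to $t$, and its modulus never exceeds $|t|+2\theta_l$. So we can stop, after at least one index, with an arbitrarily small error.

Since $\Gamma$ is compact and connected, there is a sequence $Q_i\in\Gamma$ with $Q_{i+1}-Q_i\to0$ which has every point of $\Gamma$ as a cluster point. Let $W$ be the product formed before stage $i$. In stage $i$, factor $W^{-1}Q_i$ as above. Approximate the factors in turn, with a total error in the angles of at most $1/i$. The stage then ends within $1/i$ of $Q_i$. Hence $W^{-1}Q_i\to I$, and the greatest distance from $Q_i$ of a product formed during stage $i$ tends to zero. ∎

**Theorem 3:** Suppose that $\sum\omega_k=\infty$. Let $2\le\nu\le n$, and let $\Gamma\subset SO(\nu)$ be nonempty, compact and connected. There is a problem satisfying Assumption 1, with $G(z)=I$, for which

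i) $\sigma_j=1$ for all $j$, and $x_j$ converges superlinearly to $z$;

ii) $H_j\to\operatorname{diag}(I_\nu,4I_{n-\nu})$;

iii) the cluster points of $\{C_j\}$ are exactly the matrices $\operatorname{diag}(Q,2I_{n-\nu})$ with $Q\in\Gamma$;

iv) $\sum_{j=0}^N\|C_{j+1}-C_j\|\ge\Omega_N/K-K$ for all $N$.

**Proof:** Let $u_j$, $j\ge n$, be unit vectors with $u_j'u_{j+1}=0$, and let $t_j\ne0$. Take $C_n=\operatorname{diag}(I_\nu,2I_{n-\nu})$ and $\tau_n\neq0$. Define
$$C_{j+1}=C_j(I+t_ju_ju_{j+1}'),\qquad \tau_{j+1}=t_j\tau_j,$$
$$g_j=\tau_j(C_j')^{-1}u_j,\qquad s_j=\tau_jC_ju_j .$$
Then $s_j=C_jC_j'g_j$ and $C_j'g_{j+1}=t_j\tau_ju_{j+1}$. Hence $g_{j+1}'s_j=0$ and $g_j's_j=\tau_j^2$. For $\sigma_j=1$ we get $\alpha_j=1$, and (2.5) reduces to the formula defining $C_{j+1}$. Thus any such product of shears obeys the update rule.

Take $\theta_l$ from Lemma 7 with $r=1$, and $X_l=e_1v_l'-v_le_1'$ from Lemma 8. Let $\tau_n=\theta_1$ and $u_n=e_1$. We group the steps in blocks of six.

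In block $l$ write $\theta=\theta_l$, $\alpha=\tan(\theta/2)$, $\beta=\sin\theta$ and $U(t)=I+te_1v_l'$. Direct multiplication gives the well-known factorizations of a rotation into three shears (see [9]):
$$U(\alpha)\,U(-\beta)'\,U(\alpha)=\exp(\theta X_l)=U(-\alpha)'\,U(\beta)\,U(-\alpha)' .$$
In this block let $u_j$ alternate between $e_1$ and $v_l$, and let $t_j$ take the values
$$\alpha,\quad-\beta,\quad\alpha,\quad-\alpha,\quad\beta,\quad-\alpha .$$
The block multiplies $C_j$ on the right by $\exp(2\theta_lX_l)$, and the next block again begins with $e_1$. Throughout block $l$ we therefore have
$$C_j=\operatorname{diag}\big(W_{l-1}+O(\theta_l),\,2I\big),\qquad H_j=\operatorname{diag}\big(I+O(\theta_l),\,4I\big),$$
where $W_0=I$. The same holds for $C_{j+1}$ and $H_{j+1}$.

All $s_j$ lie in the span of $e_1,\dots,e_\nu$. Hence $\|(H_{j+1}-I)s_j\|=O(\theta_l)\|s_j\|$. Since $\theta_l/2\le|t_j|\le\theta_l$, for small $\theta_1$ we also have
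$$\theta_l^2\le\|s_{j+1}\|/\|s_j\|\le2\theta_l .$$
Thus $\|s_j\|\ge(\theta_1\cdots\theta_l)^{13}$ in block $l$, and (4.2) gives $\theta_l\le\omega(\|s_j\|)$. So Lemma 6 applies, with $\zeta_j$ a fixed multiple of $\theta_l$.

Parts i) and ii) follow, and iii) follows from Lemma 8. Part iv) follows from (4.2), because $\|C_{j+1}-C_j\|\ge\theta_l/4$ in block $l$. ∎

Finally we show that (3.1) cannot be weakened in Theorem 2.

**Theorem 4:** Suppose that $\sum\omega_k^2=\infty$. There is a problem in two variables satisfying Assumption 1 for which $\sigma_j=1$ for all $j$ and $x_j$ converges superlinearly, but $H_j$ does not converge.

**Proof:** Take $\theta_l$ from Lemma 7 with $r=2$. We choose the vectors $s_j$, define $H_j$ by (2.7), and put $g_j=H_j^{-1}s_j$. By Lemma 2 these are BFGS updates as long as the matrices are positive definite.

Two kinds of steps are used. In both, $\theta=\theta_l$ and $w$ is a nonzero vector.

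- A *turn to $w$* takes $s_{j+1}=\theta^4\|s_j\|w/\|w\|$. It changes $H_j$ by $O(\theta^4)$.
- If $s_j$ is parallel to $w$, a *correction of size $\beta$* takes $s_{j+1}=\beta(w'H_j^{-1}w)s_j$. It changes $H_j$ by exactly $\beta ww'$.

Start with $H_2=I+e_2e_2'$ and $s_2=\theta_1e_1$. Suppose that block $l$ begins with a matrix $I+hvv'$, where $1/2\le h\le3/2$ and $(u,v)$ is a positively oriented orthonormal basis. Let $\iota=1$ if $h\le1$, and $\iota=-1$ otherwise.

Turn to $w=u+\iota\theta v$, make a correction of size $\iota\theta$, and turn to $u$. In the basis $(u,v)$ we now have
$$H_j-I=\begin{pmatrix}\iota\theta&\theta^2\\ \theta^2&h+\iota\theta^3\end{pmatrix}+O(\theta^4).$$
End the block with the correction along $u$ which makes $H_{j+1}-I$ singular. Its size is $-\iota\theta+O(\theta^4)$. The resulting matrix is $I+h_+v_+v_+'$, where
$$h_+=h+\iota\theta^3+O(\theta^4)$$
and $v_+$ is obtained by turning $v$ towards $u$ through the angle $\theta^2/h+O(\theta^4)$. For small $\theta_1$ the choice of $\iota$ keeps $h_+$ in $[1/2,3/2]$, so the construction can be continued.

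All matrices in the block equal $I+hvv'+O(\theta_l)$. Each of the four vectors $s_j$ produced in block $l$ makes an angle $O(\theta_l)$ with $\pm u$, and it satisfies
$$\|(H_{j+1}-I)s_j\|=O(\theta_l)\|s_j\| .$$
For the last of them this uses $v_+'u=O(\theta_l^2)$ and $\theta_{l+1}\le\theta_l$. The same bound holds for $s_2$ with $l=1$.

The quotient $\|s_{j+1}\|/\|s_j\|$ equals $\theta_l^4$ for a turn, and it lies in $[\theta_l^2,2\theta_l]$ for a correction. So the vectors produced in block $l$ have norm at least $(\theta_1\cdots\theta_l)^{13}$. By (4.2), Lemma 6 applies with $\zeta_j$ a fixed multiple of $\theta_l$, and the convergence is superlinear.

The vector $v$ always turns in the same sense. The angles tend to zero, and their sum is infinite because $\sum\theta_l^2=\infty$. Since $h\ge1/2$, the matrices $I+hvv'$ do not converge. ∎

**Remark:**

i) By Theorems 1 and 3, $C_j$ converges for all problems satisfying Assumption 1 if and only if $\sum\omega(1/k!)<\infty$. By Theorems 2 and 4, $H_j$ does so if and only if $\sum\omega(1/k!)^2<\infty$. Part iv) of Theorem 3 shows that the order of growth in (3.6) is attained.

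ii) Let $\omega(t)=(\ln(1/t))^{-a}$ for small $t$. Then $C_j$ always converges if $a>1$. For $1/2<a\le1$ the matrices $H_j$ converge, but $C_j$ may rotate forever. For $0<a\le1/2$ both may diverge.

iii) The condition for $C_j$ is strictly weaker than the Dini condition $\sum\omega(2^{-k})<\infty$. This is shown by $\omega(t)=1/\big(\ln(1/t)\ln\ln(1/t)\big)$ for small $t$.

iv) The divergence in Theorem 3 is caused by the product form (2.5). A Cholesky factor depends continuously on $H_j$ and converges in the same examples.
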